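# The Price of Patient-to-Nurse Ratio Constraints in Stochastic Nurse Assignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Punnakitikashem, Rosenberger, and Behan add patient-to-nurse ratio constraints to their stochastic program for nurse assignment and leave open how much these constraints can cost. We answer this question for identical nurses who may care for any patient. With $N$ nurses, $P\ge N$ patients, and a limit of $K\ge P/N$ patients per nurse, the optimal expected excess workload rises by at most a fraction $(P-N)/(N(4K-2))<1/4$ of the expected total workload. Examples attain this fraction whenever $2K-1$ or $2K-2$ divides $P-N$. It is NP-hard to tell whether the constraints cost nothing or nearly a quarter of the workload, even when an unconstrained assignment with no excess workload is supplied. With a separate constraint for each of $C$ patient categories, the worst-case fraction is $1/e-1/(2eC)+O(C^{-2})$, and the worst-case speedup needed to offset the constraints under every convex penalty is exactly $C+1$.

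**Keywords:** nurse assignment, stochastic programming, cardinality constraints, submodular welfare, hardness of approximation

## 1 Introduction

Hospitals commonly protect nurses from overwork by limiting the number of patients in a caseload. Such a limit is easy to check, and equal caseloads look fair. However, patients differ in how much care they need and in when they need it. A limit on the number of patients can therefore exclude every assignment that balances the work.

Punnakitikashem, Rosenberger, and Behan [14] model nurse assignment as a two-stage stochastic program, called SPA. Their constraint set (27) gives each of $N$ nurses at most $\lceil P/N\rceil$ of the $P$ patients. They acknowledge that it may remove the optimal solution, but report that they could not produce such a case in practice. We determine how much their solutions can be improved, in the worst case, by dropping the constraint.

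The rest of Section 1 reviews earlier work. Section 2 states the model, and Section 3 gives algorithms that bound the loss from above. Section 4 gives the examples and the hardness result that bound it from below. Section 5 lists open questions. All proofs are in the appendix.

### 1.1 *Overview of Related Work*

#### 1.1.1 *Assignment and Scheduling*

For deterministic jobs, dealing them out in order of size meets a cardinality limit and keeps the makespan within a factor of two; see Epstein et al. [4]. That argument uses a single ranking of the jobs, which need not exist when there are several periods or scenarios. Rossi et al. [16] study nurse assignments with a target number of patients from each acuity category. This motivates our constraints by category.

#### 1.1.2 *Fair Division*

Bei et al. [2] bound the welfare lost by requiring bundles of equal size, and Lam, Li, and Sun [10] do so for cardinality limits. Both papers treat agents with different additive valuations. Identical additive agents lose nothing from such limits. In SPA the loss has another source: the nurses may be identical, but the care they can deliver is not additive.

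#### 1.1.3 *Submodular Welfare*

Minimizing excess workload is a case of submodular welfare maximization. For identical agents, Vondrák [17] showed that a uniformly random allocation retains $1-1/e$ of the optimum. The finite form of this bound is $1-(1-1/N)^N$, and pipage rounding [1, 3] makes the caseloads equal at no further loss. To our knowledge, this is the best bound for our question that follows from earlier work. It allows the loss to approach $1/e$ as the unit grows.

Khot et al. [9] proved that submodular welfare is NP-hard to approximate better than $1-1/e$. There the difficulty lies in finding the unconstrained optimum. In our hardness result that optimum is part of the input.

### 1.2 *Contribution*

The following results concern identical nurses who may care for any patient.

- *The Exact Price.* A limit of $K$ patients raises the excess workload by at most $(P-N)/(N(4K-2))$ of the total workload. The bound is attained when $2K-1$ or $2K-2$ divides $P-N$, and it is always within $1/(2N)$ of the worst case. For identical monotone submodular agents in general, this improves the guarantee for equal-size bundles from $1-1/e$ to the best possible constant, $3/4$.
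- *Hardness of Detection.* Even given a perfect unconstrained assignment, it is NP-hard to distinguish a loss of zero from a loss of nearly $1/4$.
- *Patient Categories.* With one ratio constraint for each of $C$ categories, the worst-case loss lies between $(1-\frac1{C+1})^{C+1}$ and $(1-\frac1{C+3})^{C+3}$. Thus the loss approaches $1/e$ only if the number of constraints grows.
- *General Penalties.* Working $C+1$ times as fast offsets the constraints for all convex penalties at once, and no smaller factor always does.

## 2 Model Description

### 2.1 *Model Assumptions*

A shift has $T$ periods, and there are finitely many scenarios with given probabilities. In each scenario, patient $p$ requires direct care $d_{tp}\ge0$ and indirect care $e_{tp}\ge0$ in period $t$. Direct care must be given in period $t$. Indirect care may be divided among periods $t,\dots,T$. Requirements may be correlated in any way.

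**Assumption B1.** The nurses are identical, and any nurse may care for any patient.

The experiments in [14] also use identical nurses. The second half of B1 cannot be dropped. Take one period and a limit of $N$ patients per nurse. Suppose $N(N-1)$ patients need no care but cannot go to nurse 1, while $N$ others each need the full period. The limit sends all the work to nurse 1, so a fraction $1-1/N$ of it becomes excess.

**Assumption B2.** There are $P\ge N$ patients, and the limit $K$ is an integer with $NK\ge P$.

### 2.2 *Stochastic Model with Ratio Constraints*

An *assignment* is a partition $G_1,\dots,G_N$ of the patients into *caseloads*. A nurse with workload $s$ in period $t$ pays a penalty $f_t(s)$, where $f_t$ is convex and nondecreasing and $f_t(0)=0$. In each scenario she schedules her indirect care to minimize her total penalty. Let $Q(S)$ be the expectation of this minimum for caseload $S$. SPA minimizes $\sum_i Q(G_i)$. The *ratio constraints* are

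$$|G_i|\le K\qquad i=1,\dots,N. \tag{1}$$

Constraint set (27) of [14] is the case $K=\lceil P/N\rceil$.

Except in Section 3.3, the penalty is the *excess workload* $f_t(s)=(s-m_t)^+$, where $m_t$ is the length of period $t$. This is the objective used in the computations of [14]. Let $Z$ and $Z_K$ be the optimal values without and with (1). Let $W(S)$ be the expected total care required by $S$, and let $W$ be its value for all patients. The *covered care*

$$V(S)=W(S)-Q(S)$$

is the expected amount of care that a nurse can deliver within her available time.

**Proposition 1.** *The function $V$ is monotone and submodular, and $V(\emptyset)=0$.*

Minimizing excess workload is equivalent to maximizing $\sum_iV(G_i)$, whose unconstrained maximum is $W-Z$.

## 3 Algorithmic Approach

We bound the loss by repairing an arbitrary assignment until it satisfies the constraints.

### 3.1 *Repair Algorithm*

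Algorithm 1 pools the surplus of the large caseloads and spreads it over the vacancies. It then rounds the result by the method of [1, 8]. It runs in polynomial time and never reads the scenarios.

---

**Algorithm 1** Ratio Repair Algorithm (RRA).

1. While some caseload is empty, move into it a patient from a caseload with at least two. Let $n_i=|G_i|$, and stop if (1) holds.
2. Call $i$ *large* if $n_i>K$ and *small* otherwise. For small $j$, let $u_j=K-n_j$, and let $U$ be the sum of these vacancies.
3. For large $i$ and small $j$, set
$$\lambda_{ii}=\frac K{n_i},\qquad \lambda_{ij}=\Big(1-\frac K{n_i}\Big)\frac{u_j}U,\qquad \lambda_{jj}=1.$$
All other entries are zero. Assign each patient of $G_i$ to nurse $j$ with fraction $\lambda_{ij}$.
4. Add $NK-P$ dummy patients, and assign them fractionally so that every nurse holds a total of exactly $K$.
5. While the assignment is fractional, choose a simple cycle in the patient–nurse graph of fractional entries. Add $\theta$ and $-\theta$ alternately along it. Choose $\theta$ at random, with mean zero, from the two extreme values that keep all entries in $[0,1]$.

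---

**Theorem 2.** *Assume B1 and B2, and let*
$$\beta=\frac{P-N}{N(4K-2)}.$$
*For every monotone submodular $V$ with $V(\emptyset)=0$, RRA returns an assignment that satisfies (1) and has expected value at least $(1-\beta)\sum_iV(G_i)$. In particular,*

$$Z_K-Z\le\beta\,(W-Z). \tag{2}$$

Since $P\le NK$, we have $\beta\le (K-1)/(4K-2)<1/4$.

### 3.2 *Ratio Constraints by Category*

Suppose the patients are partitioned into categories $\mathcal P_1,\dots,\mathcal P_C$, and require

$$|G_i\cap\mathcal P_c|\le\big\lceil |\mathcal P_c|/N\big\rceil\qquad\text{for all } i,c. \tag{3}$$

Let $Z_{\rm cat}$ be the optimal excess workload under (3), and write $\gamma(s)=(1-1/s)^s$.

**Theorem 3.** *Under B1,* $\;Z_{\rm cat}-Z\le\gamma(\min\{N,C+3\})\,(W-Z)$.

### 3.3 *General Penalties*

Steep penalties can make the loss arbitrarily large, so we measure it in another way. Nurses work at *speed* $\sigma$ if every care requirement is divided by $\sigma$.

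**Theorem 4.** *Under B1, every assignment can be converted, without reading the scenarios or the penalties, into one that satisfies (3). For all penalties $f_t$ as in Section 2.2, its cost at speed $C+1$ is at most $1/(C+1)$ times the original cost at speed 1.*

## 4 Worst-Case Study

This section gives the lower bounds. Time is measured in periods, so $m_t=1$.

### 4.1 *Problem Instances*

**Instance A.** Choose integers $n\ge K$ and $0\le g\le N$ with $g(n-1)\le P-N$. There are $N-g$ *heavy* patients, who need one unit of care per period, and $gn$ *light* patients, who need $1/n$ per period. Any remaining patients need no care. Requirements are deterministic and may be split between direct and indirect care in any way.

**Instance B.** There is one period, with $N=C+1$ nurses and $C$ categories of $NL$ patients each, where $L\ge2$. One *special* patient in category 1 always needs one unit of care. Independently in each category, one other patient is chosen uniformly and needs one unit. The rest need none.

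**Theorem 5.** *Both instances have $Z=0$.*

*(a) In Instance A, $Z_K\ge \frac gN\big(1-\frac Kn\big)W$. Hence, for $N,P,K$ satisfying B2, equality in (2) is attained whenever $2K-1$ or $2K-2$ divides $P-N$, and $Z_K\ge(\beta-\frac1{2N})W$ is always attainable.*

*(b) In Instance B, $Z_{\rm cat}/W\to\gamma(C+1)$ as $L\to\infty$. Every assignment satisfying (3) has positive expected excess workload at every speed below $C+1$.*

For example, take an even number of nurses with six patients per nurse. The exact worst-case loss is then $5/22$ of the workload. Also, $\gamma(s)=1/e-1/(2es)+O(s^{-2})$, so Theorems 3 and 5(b) give the expansion stated in the abstract.

Instance A can use eight periods and indirect care equal to 32% of direct care, as in [14]. Excess workload is Lipschitz in the requirements, so independent gamma requirements of small variance give nearly the same loss. Table 1 evaluates the bounds for the unit sizes studied there.

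| Instance of [14] | $P$ | $N$ | $K$ | Instance A | Upper bound $\beta$ |
|---|---|---|---|---|---|
| 1 | 19 | 3 | 7 | 19.6% | 20.5% |
| 2 | 15 | 4 | 4 | 16.7% | 19.6% |
| 3 | 15 | 3 | 5 | 20.5% | 22.2% |
| 4 | 11 | 2 | 6 | 20.0% | 20.5% |

Table 1: *Bounds on the worst-case loss as a share of total workload, with $g=1$ and $n=P-N+1$. Only the unit sizes are taken from [14].*

### 4.2 *Computational Hardness*

The loss in Instance A is easy to see. One might hope that a large loss can always be recognized once the unconstrained problem is solved. The next theorem rules this out unless $\mathrm P=\mathrm{NP}$.

**Theorem 6.** *Fix $\eta\in(0,1/4)$. Given an instance satisfying B1 with $K=P/N$, together with an unconstrained assignment of zero excess workload, it is NP-hard to distinguish*
$$Z_K=0\qquad\text{from}\qquad Z_K\ge(\tfrac14-\eta)W.$$
*This holds with one period, explicitly listed scenarios, direct care requirements in $\{0,1\}$, no indirect care, and a number of nurses depending only on $\eta$.*

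Started from an unconstrained optimum, RRA retains at least $3/4$ of the covered care in expectation. By Theorem 6, no polynomial-time repair guarantees a larger constant, even against the constrained optimum, unless $\mathrm P=\mathrm{NP}$ (or $\mathrm{NP}\subseteq\mathrm{BPP}$ for randomized repairs). The hard instances have large $K$ and correlated patients.

## 5 Conclusions and Future Research

For identical nurses without eligibility restrictions, the ratio constraints of [14] can turn almost a quarter of all care into excess workload, and never more. It is NP-hard to distinguish this worst case from no loss at all.

For $C\ge2$ categories we have not determined the exact constant. When $C=2$, for example, it lies between $0.296$ and $0.328$. We conjecture that it equals $\gamma(C+1)$, as it does when $C=1$ or $N=C+1$. Another open question is whether Theorem 6 holds for independent patients in a single period.

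## Appendix

We prove the upper bounds first, then verify the examples, and finally prove the hardness result.

**Proof of Proposition 1.** This is the standard submodularity of flows [12]. Fix a scenario. Call each requirement $d_{tp}$ or $e_{tp}$ a *task*, and call the set of periods in which it may be performed its *window*. Covered care is the maximum flow from the tasks of $S$ into their windows, where period $t$ has capacity $m_t$. By the max-flow min-cut theorem, it equals
$$\min_{J\subseteq\{1,\dots,T\}}\Big[\sum_{t\in J}m_t+\text{size of the tasks of $S$ whose window is not contained in }J\Big].$$
This is monotone in $S$ and zero at $\emptyset$.

Let $J$ and $J'$ be minimizers for $S$ and $S'$. Use $J\cup J'$ for $S\cup S'$ and $J\cap J'$ for $S\cap S'$. Each period is counted as often as before, and each task at most as often. This proves submodularity, which is preserved by taking expectations. □

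Let $\lambda$ be a nonnegative $N\times N$ matrix with row sums 1. For $I\subseteq\{1,\dots,N\}$ and $\tau\ge0$, define
$$h_j(I)=1-\prod_{i\in I}(1-\lambda_{ij}),\qquad I_\tau=\{i:V(G_i)>\tau\}.$$
Note that $\sum_iV(G_i)=\int_0^\infty|I_\tau|\,d\tau$. The next lemma combines pipage rounding [1, 3, 8] with the sampling inequality of [7].

**Lemma 7.** *Let $V$ be monotone and submodular with $V(\emptyset)=0$. Suppose the fractional assignment defined by $\lambda$ satisfies (1) or (3). Steps 4 and 5 of RRA, applied to each category separately in the case of (3), give an assignment that satisfies the same constraints and has expected value at least*
$$\int_0^\infty\sum_jh_j(I_\tau)\,d\tau.$$

*Proof.* Let $F(x)$ be the expected value of $V$ on a set that contains each patient $p$ independently with probability $x_p$. Dummy patients are ignored by $V$. The function $F$ is multilinear, and its mixed second derivatives are nonpositive. Hence it is concave along nonnegative directions. It is convex along any direction that raises one coordinate and lowers one other.

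After Step 4, every patient and every nurse has an integral total within each category. No vertex then meets exactly one fractional edge, so a cycle exists whenever a fractional entry does. Each move preserves the totals and makes another entry integral. For a nurse on the cycle, it raises one coordinate and lowers another. By convexity, her expected value of $F$ does not decrease.

Initially nurse $j$ has the coordinate $\lambda_{ij}$ on all of $G_i$. Apply concavity to one caseload at a time. Her initial value is then at least the expected value of $V$ when each whole $G_i$ is selected independently with probability $\lambda_{ij}$. By monotonicity, this is at least the expected largest $V(G_i)$ among those selected, which is $\int_0^\infty h_j(I_\tau)\,d\tau$. □

**Proof of Theorem 2.** Step 1 does not lower the value, because $V$ is subadditive. So assume that all $n_i\ge1$ and that some caseload is large. Then $P>N$, $K\ge2$, and

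$$U=NK-P+\sum_{i\text{ large}}(n_i-K)>0. \tag{4}$$

A large nurse holds a total of $K$. By (4), a small nurse $j$ receives at most $u_j$. Hence $\lambda$ satisfies (1). By Lemma 7, it suffices to prove for every $I$ that

$$|I|-\sum_jh_j(I)\le\beta|I|. \tag{5}$$

Let $B$ be the set of large indices in $I$, and put
$$b=|B|,\qquad \mu=\sum_{i\in B}\Big(1-\frac K{n_i}\Big),\qquad v=\frac1U\sum_{j\in I\setminus B}u_j,\qquad y=\frac U{K-1}.$$
If $b=0$, the left side of (5) vanishes, so let $b\ge1$. Since $u_j\le K-1$, we have $u_j/U\le1/y$ and $|I|\ge b+vy$.

The left side of (5) equals $\sum_j\big(\sum_{i\in I}\lambda_{ij}-h_j(I)\big)$. A large nurse contributes zero, and a small nurse $j\in I$ contributes $\mu u_j/U$. By the Bonferroni inequality, a small nurse $j\notin I$ contributes at most $(\mu u_j/U)^2$. Therefore

$$|I|-\sum_jh_j(I)\le v\mu+(1-v)\frac{\mu^2}y. \tag{6}$$

We bound $\mu$ in two ways. First, every positive integer $n$ satisfies

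$$\frac{n-1}{4K-2}-\Big(1-\frac Kn\Big)=\frac{(n-2K)(n-2K+1)}{n(4K-2)}\ge0. \tag{7}$$

Thus $\mu\le A/(4K-2)$, where $A=\sum_{i\in B}(n_i-1)$. We have $A\le P-N\le N(K-1)$, so (4) gives
$$(K-1)(b+y)\ge A+N(K-1)-(P-N)\ge\frac{AN(K-1)}{P-N}.$$
It follows that

$$\mu\le\beta(b+y). \tag{8}$$

Second, the surpluses $n_i-K$ for $i\in B$ sum to at most $U\le Ky$. The function $x\mapsto x/(x+K)$ is increasing and concave, so

$$\mu\le b\,\frac{Ky/b}{Ky/b+K}=\frac{by}{b+y}. \tag{9}$$

Multiplying (8) and (9) gives $\mu^2/y\le\beta b$. The right side of (6) is therefore at most
$$v\beta(b+y)+(1-v)\beta b=\beta(b+vy)\le\beta|I|.$$
This proves (5). Starting from an optimal assignment gives $W-Z_K\ge(1-\beta)(W-Z)$, which is (2). □

**Proof of Theorem 3.** Let $G_1,\dots,G_N$ be optimal, and let $\bar V=(W-Z)/N$. Consider the nonnegative matrices $\lambda$ with row sums 1 that satisfy, for all $j$ and $c$,
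$$\sum_i\lambda_{ij}=1,\qquad\sum_i\lambda_{ij}V(G_i)=\bar V,\qquad\sum_i\lambda_{ij}|G_i\cap\mathcal P_c|=\frac{|\mathcal P_c|}N.$$
They form a polytope that contains the constant matrix $1/N$ and is defined by $N(C+3)$ equations. Choose a vertex, and let $s_j$ be the number of positive entries in column $j$. The average of the $s_j$ is at most $\min\{N,C+3\}$.

For a set $I$, let $r=\sum_{i\in I}\lambda_{ij}\le1$. The arithmetic–geometric mean inequality and concavity in $r$ give
$$h_j(I)\ge1-(1-r/s_j)^{s_j}\ge(1-\gamma(s_j))\,r.$$
By Lemma 7, some assignment satisfying (3) has value at least $\bar V\sum_j(1-\gamma(s_j))$.

The theorem now follows from Jensen's inequality, provided that $\gamma$ is increasing and concave on $[1,\infty)$. For $s>1$, let $\ell=\ln\gamma$. Then
$$0\le\ell'(s)=\ln\Big(1-\frac1s\Big)+\frac1{s-1}\le\frac1{s(s-1)},\qquad\ell''(s)=-\frac1{s(s-1)^2}.$$
Hence $\gamma'\ge0$ and $\gamma''=\gamma\,(\ell''+\ell'^2)\le0$. Continuity covers $s=1$. □

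**Proof of Theorem 4.** We apply Walker's alias method [18] to each category. Add dummy patients so that the nurses hold exactly the limit for this category on average. Call all nurses unfinished.

Choose an unfinished nurse who holds at most the limit. If she is below it, fill her vacancies from one unfinished nurse who is above it. Declare her finished and repeat. The unfinished nurses still hold the limit on average, and they hold only their original patients of this category.

After all categories are processed, each new caseload consists of at most $\sigma=C+1$ *pieces*, each contained in one original caseload. In a given scenario, add optimal schedules for these pieces and divide by $\sigma$. By convexity and $f_t(0)=0$, the resulting penalty is at most $1/\sigma$ times the sum of the penalties of the pieces.

An optimal schedule for $G_i$ splits into schedules for its pieces, and $f_t(a)+f_t(b)\le f_t(a+b)$. So the penalties of the pieces of $G_i$ sum to at most that of $G_i$. Sum over the nurses and take expectations. □

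**Proof of Theorem 5.** (a) Give each heavy patient a nurse, and give $n$ light patients to each other nurse. Performing all care at once shows $Z=0$, and $W=NT$.

Under (1), at least $g$ nurses have no heavy patient, and each of them covers at most $TK/n$. Every nurse covers at most $T$. Hence $Z_K\ge gT(1-K/n)$.

For $n\in\{2K-1,2K\}$, inequality (7) is an equality. If $n-1$ divides $P-N$, take $g=(P-N)/(n-1)\le N$, which gives $Z_K\ge\beta W$. In general, take $n=2K$ and $g=\lfloor(P-N)/(2K-1)\rfloor$, which gives $Z_K/W\ge g/(2N)\ge\beta-1/(2N)$.

(b) Give the special patient one nurse, and give the remaining patients of each category one nurse. This shows $Z=0$, and $W=N$.

Under (3), every nurse has exactly $L$ patients of each category. Workloads are integers that sum to $N$, so the excess workload equals the number of idle nurses. Therefore
$$Z_{\rm cat}=C\Big(1-\frac L{NL-1}\Big)\Big(1-\frac1N\Big)^{C-1}\longrightarrow N\gamma(N).$$
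The nurse with the special patient also has another patient from every category. With positive probability her workload is $C+1$. □

For Theorem 6 we use two published results.

- By [13], there is a constant $\delta>0$ for which it is NP-hard to distinguish 3-colorable graphs (*yes-graphs*) from graphs in which every 3-coloring leaves at least a fraction $\delta$ of the edges monochromatic (*no-graphs*).
- By [15], if a two-player game has value at most a constant below 1 and answer sets of bounded size, then the value of its $r$-fold parallel repetition decreases exponentially in $r$. The rate depends only on those bounds.

The next lemma is a two-player version of the set systems in [5, 6, 9, 11]. The construction after it is the new part of the reduction.

**Lemma 8.** *For every $\varepsilon>0$ there are a constant $M$ and a polynomial-time map from graphs to finite probability spaces with a list of equally likely events. Exactly $M$ of the events occur in every outcome, and the following hold.*

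*(i) For a yes-graph, the events split into $M$ classes, each of which partitions the space.*

*(ii) For a no-graph, give each event $\rho$ a weight $z_\rho\in[0,1]$, and let $m=\sum_\rho z_\rho\Pr(\rho)$. Then*
$$\mathbb E\prod_{\rho\text{ occurs}}(1-z_\rho)\ge\max\Big\{1-m,\ \frac34-\frac m2-\varepsilon\Big\}.$$

*Proof.* Consider the following game. One player receives a uniform edge and colors its ends with two different colors out of three. The other receives a uniform end of that edge and colors it. They win if they agree. On a no-graph the value is at most $1-\delta/2$. Choose a constant $r$ for which the repeated game has value at most $\varepsilon$.

An outcome consists of:

- a uniform list $q^0$ of $r$ edges;
- a list $v$ containing a uniform end of each of these edges;
- a list $q^1$ containing a uniform edge at each vertex of $v$;
- an independent uniform function $\phi:\{1,2,3\}^r\to\{0,1\}$.

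Each vertex of $v$ is distributed in proportion to its degree, so $q^1$ is also uniform.

For $i\in\{0,1\}$, a list $q$ of $r$ edges, and a list $a$ of proper colorings of these edges, define the event
$$\rho(i,q,a)=\{q^i=q,\ \phi(a|_v)=i\}.$$
Here $a|_v$ is the list of colors that $a$ gives to $v$. These events are equally likely. In any outcome, each of the $3^r$ color lists accounts for exactly $2^r$ occurring events, so $M=6^r$.

(i) Fix a proper coloring of the graph, and permute its colors separately in each of the $r$ coordinates. For each of the $6^r$ choices, collect the events whose $a$ agrees with the result. Every event belongs to exactly one such class, and exactly one event of each class occurs.

(ii) The bound $1-m$ is the union bound. The other bound is affine in $m$, so by rounding the weights independently we may assume they are 0 or 1. Given $(q^0,v,q^1)$, let $s$ count the events of weight 1 of the form $\rho(0,q^0,\cdot)$ or $\rho(1,q^1,\cdot)$. Then $\mathbb E s=2m$.

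The conditional probability that none of them occurs is at least $(3-s)/4$, with one exception. In the exception $s=2$, there is one event of each form, and their colorings agree on $v$.

Let the first player answer with the coloring of an event of weight 1 for $q^0$, if there is one. Let the second player sample $q^1$ from $v$ and do the same, restricting the answer to $v$. They win whenever the exception occurs, so it has probability at most $\varepsilon$. Taking expectations proves the bound. □

Define the convex function
$$\psi(m)=\max\{1-m,\ \tfrac34-\tfrac m2,\ 0\},\qquad m\ge0.$$
It satisfies

$$\psi(m)\psi(m')\ge\psi(m+m'). \tag{10}$$

Indeed, the product is at least $0$ and at least $1-m-m'$. If $m,m'\le\frac12$, it exceeds $\frac34-\frac{m+m'}2$ by $(\frac12-m)(\frac12-m')\ge0$. If, say, $m\ge\frac12$, then $\psi(m)\le\frac12$, and the product is at least $\psi(m)(1-m')\ge\psi(m)-m'/2$.

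**Proof of Theorem 6.** Let $\varepsilon=\eta/11$, and apply Lemma 8. Let $p_0$ be the common probability of its events. Choose an integer $R\ge1/\varepsilon$, put $D=2M/\varepsilon$, and choose an integer $k$ with $kM>D$ and

$$\frac{D^2}{kM}+\frac D{kM-D}\le\frac\varepsilon2. \tag{11}$$

*Construction.* Take $k$ independent *blocks*. Each block has two independent copies of the probability space and a fair coin. The coin gives one copy the status *coarse* and the other the status *fine*. Thus exactly $kM$ events of each status occur.

For each status independently, number the occurring events by a uniform bijection onto $\{1,\dots,kM\}$. Give each occurring fine event an independent uniform *tag* in $\{1,\dots,R\}$. These choices form a scenario. Since $k$, $M$, and $R$ are constants, there are polynomially many scenarios.

For each event $\rho$ of each copy and each number $a$, create one coarse patient $(\rho,a)$ and $R$ fine patients $(\rho,a,1),\dots,(\rho,a,R)$. An occurring event *activates* the one patient that matches its status, its number, and its tag if it has one. Activated patients need one unit of care, and the others need none.

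There are $N=2kM$ nurses. The total workload is always $N$, so the excess workload equals the number of idle nurses. Group the patients by status and number. Every nurse then has workload exactly 1 in every scenario. This is the unconstrained assignment supplied with the instance.

Each copy has $M/p_0$ events, so
$$K=P/N=kM(1+R)/p_0.$$
This is an integer, since $1/p_0$ is twice the number of edge lists.

*Yes-graphs.* Group the patients by copy and by the class of their event in Lemma 8(i). Each class has $1/p_0$ events, so each caseload has $K$ patients. Its workload is always 1, and hence $Z_K=0$.

*No-graphs.* Fix a caseload of at most $K$ patients. Let $x$ and $y$ be its expected workloads from coarse and fine patients. Each fine patient is activated with probability $p_0/(2kMR)$, so
$$y\le\frac{1+R}{2R}\le\frac12+\varepsilon.$$
We claim that

$$\Pr(\text{the nurse is idle})\ge\frac{1-x}2-11\varepsilon. \tag{12}$$

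The values $x$ of the $N$ nurses sum to $N/2$. Summing (12) therefore gives $Z_K\ge(\frac14-\eta)N$, as required.

To prove (12), we may assume $x\le1$, so that $x+y\le2$. Let $x_b$ and $y_b$ be the contributions of block $b$. Call the block *major* if $x_b+y_b\ge\varepsilon$, and *minor* otherwise. Write $x=x'+x''$ and $y=y'+y''$ for the major and minor parts. There are at most $2/\varepsilon$ major blocks, and they contain at most $D$ occurring events of each status.

Let $z_\rho$ be the probability, over its number and tag, that an occurring event $\rho$ activates a patient of this caseload. It depends only on $\rho$ and its status. Let $\Pi$ be the product of $1-z_\rho$ over the occurring events of major blocks. Let $X$ and $Y$ be the sums of $z_\rho$ over the occurring coarse and fine events of minor blocks. Then $\mathbb EX=x''$ and $\mathbb EY=y''$.

*Step 1: the random numbering.* Condition on the outcomes of all copies and on the coins, and consider the coarse events. The numbers of the major ones are within total variation distance $D^2/(kM)$ of independent uniform numbers. Given these numbers, the number of each minor event is uniform on at least $kM-D$ values. By the union bound, no minor event activates a patient of the caseload with probability at least
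$$\Big(1-\frac{kM}{kM-D}X\Big)^+\ge(1-X)^+-\frac D{kM-D}.$$

The same argument applies to the fine events, whose numbering and tags are independent of the coarse numbering. By (11) and the independence of the blocks,

$$\Pr(\text{idle})\ge\mathbb E\Pi\cdot\mathbb E\big[(1-X)^+(1-Y)^+\big]-\varepsilon. \tag{13}$$

*Step 2: major blocks.* Condition on the coins. Each major copy now has fixed weights $z_\rho$, with a mass $m$ as in Lemma 8. The coins are fair, so the sum of these masses is at most $2(x'+y')\le4$. Its mean over the coins is $x'+y'$.

By Lemma 8(ii), the expected factor of a copy in $\Pi$ is at least $\psi(m)$ if $m\le\frac12$, and at least $\psi(m)-\varepsilon$ otherwise. The second case occurs for at most eight copies. The copies are independent and all factors lie in $[0,1]$. So (10) and the convexity of $\psi$ give

$$\mathbb E\Pi\ge\psi(x'+y')-8\varepsilon. \tag{14}$$

*Step 3: minor blocks.* Write $X=\sum_bX_b$ and $Y=\sum_bY_b$, where the pairs $(X_b,Y_b)$ are independent. Replace the $Y_b$, one at a time, by independent copies.

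Consider one replacement and condition on the variables of all other blocks. Then $(1-X)^+$ and $(1-Y)^+$ are constants minus $\xi$ and $\zeta$, respectively. Here $\xi\in[0,X_b]$ is a function of $X_b$, and $\zeta\in[0,Y_b]$ is a function of $Y_b$. The replacement raises the expected product by $-\operatorname{Cov}(\xi,\zeta)\le x_by_b\le\varepsilon x_b$.

After all replacements the two sums are independent. Jensen's inequality then gives

$$\mathbb E\big[(1-X)^+(1-Y)^+\big]\ge(1-x'')(1-y'')-\varepsilon. \tag{15}$$

Since $y''\le\frac12+\varepsilon$, we have $1-y''\ge\psi(y'')-\varepsilon/2$. Combining (13)–(15) with (10),
$$
\begin{aligned}
\Pr(\text{idle})&\ge\psi(x'+y')(1-y'')(1-x'')-10\varepsilon\\
&\ge\psi(x'+y)(1-x'')-10.5\,\varepsilon\\
&\ge\tfrac12(1-x')(1-x'')-11\varepsilon\\
&\ge\tfrac12(1-x)-11\varepsilon.
\end{aligned}
$$
This proves (12) and the theorem. □
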